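\documentclass{article}
\usepackage{times,natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{note}[theorem]{Note}

\newcommand{\cd}{\mathcal D}
\newcommand{\cf}{\mathcal F}
\newcommand{\cp}{\mathcal P}
\newcommand{\ct}{\mathcal T}
\newcommand{\cx}{\mathcal X}
\newcommand{\fex}{\cf^{\mathrm{ex}}}
\newcommand{\flog}{\cf^{\log}}
\newcommand{\ones}{\mathbf 1}
\newcommand{\sign}{\mathrm{sign}}
\DeclareMathOperator*{\argmax}{argmax}

\title{Learning Label Trees:\\ A Computational Lower Bound with Implications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tree of halfspaces can predict one of $k$ labels far faster than a flat
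classifier, provided that the labels are assigned to its leaves correctly. We
ask whether this speedup can be learned. Assuming that juntas are hard to learn,
we show that it cannot, even when some tree has zero error and testing time
$k^{o(1)}$. The learner may output any polynomial-size forest, with arbitrary
circuits at the nodes and shortlists at the leaves. With a testing cost of $t$,
it cannot guarantee accuracy $t/k^{1-\epsilon}$, which is little more than the
accuracy of checking $t$ labels and ignoring the rest. Multiclass SVM learns the
same distributions in polynomial time, so the obstacle concerns only the speed
of prediction. For unrestricted predictors we give a reduction from nearest
neighbor search in random data. The main step is to plant a shallow tree in a
set of class centers that remains computationally indistinguishable from a
uniformly random one.
\end{abstract}

\section{Introduction}

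We study classification with a large number $k$ of labels and instances in $d$
dimensions. A flat linear predictor, such as Multiclass SVM (MSVM), scores every
label and so spends time $dk$ on each test instance. A tree-based classifier
(TC) applies one halfspace at each node of a root-to-leaf path. If the tree is
balanced, it spends time $d\log k$.

\citet{DSS12} compared the two approaches. They proved that both have sample
complexity $\tilde\Theta(dk)$, that MSVM is at least as accurate as the best tree
on every distribution, and that a balanced tree with randomly placed labels has
a large error when $d\ll k$. The case for trees therefore rests on testing time,
and on having a good assignment of labels to leaves. They pointed out that their
negative result does not apply to methods that \emph{learn} this assignment.
Many such methods have been proposed, and the basic question about them is the
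following.
\begin{quote}
Suppose that some shallow tree classifies the data perfectly. Can an efficient
learner find a predictor that is both accurate and fast?
\end{quote}

The usual sources of hardness are absent here. There is no label noise, and
$\tilde O(dk)$ examples identify a good tree. If the assignment is known, every
node can be trained by linear programming. If it is unknown, a single linear
program still finds an accurate predictor, because MSVM contains all trees. A
lower bound must therefore show that the problem is easy to learn and yet hard
to learn in a form that is quick to evaluate.

We prove such a bound under one assumption: functions of $w$ out of $n$ variables
cannot be learned from uniform examples in time $n^{C}$, with $C$ independent of
$w$. Our findings are listed below and in Table~\ref{tab:summary}.
Section~\ref{sec:main} states them precisely.
\begin{itemize}
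\item Even if a tree with testing time $k^{o(1)}$ has zero error, an efficient
learner that outputs trees of depth $h$ cannot guarantee accuracy
$h/k^{1-\epsilon}$. At polylogarithmic depth this is close to random guessing,
and constant accuracy requires nearly linear depth.
\item The bound holds for a much wider class of outputs, which we call search
trees. These may have polynomially many nodes, repeat labels, route by arbitrary
circuits, follow several branches, and return a shortlist for rescoring.
\item The same bound holds when the target tree has testing time
$(\ln k)^{1.01}$, if its error is allowed to be $1/\ln k$ instead of zero.
\item A learner with any form of output yields a nearest neighbor data structure
for uniformly random points, with the same testing time. Its preprocessing
exponent does not depend on the approximation factor.
\end{itemize}

\begin{table}[ht]
\centering
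\begin{tabular}{|l|c|c|c|}
\hline
& \textbf{Training} & \textbf{Testing} & \textbf{Guaranteed accuracy}\\
\hline
TC, correct assignment given & polynomial & $dk^{o(1)}$ & $1-o(1)$\\
Exhaustive search over shallow trees & exponential & $k^{o(1)}$ & $1-o(1)$\\
MSVM & polynomial & $dk$ & $1-o(1)$\\
Any learner of search trees (this paper) & polynomial & $t$ & $<t/k^{1-\epsilon}$\\
\hline
\end{tabular}
\caption{Learning when a tree with testing time $k^{o(1)}$ has zero error}
\label{tab:summary}
\end{table}

\subsection{Related work}

Algorithms that learn a label tree were given by \citet{BWG10}, \citet{CL15},
\citet{DKLM17} and \citet{JCS17}, among others. The boosting-type guarantees in
this line of work assume that a good split can be found at each node.
\citet{DKLM17} remark that constructing an optimal logarithmic-time predictor
``appears deeply intractable''. \citet{BDG19} study the complexity of minimizing
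the training cost of a probabilistic label tree. \citet{KPW26} study the closely
related task of learning partition trees for nearest neighbor search.
\citet{GJMMW22} construct cryptographic tasks on which efficient learners need
larger models than unbounded learners. We are not aware of an earlier lower bound
on the testing time of efficient improper learners of label trees.

We follow the method of deriving hardness of learning from the difficulty of
distinguishing planted instances from random ones \citep{BR13,DLS14}. Usually the
random instance admits no accurate predictor. Ours admits accurate predictors,
but no fast search tree. To show this we adapt the hypercontractive lower bounds
for hashing \citep{MNP07,PTW10,ALRW17}, and especially their combination with a
bound on description length by \citet{AR16}.

The main new ingredient is the planting. Its purpose resembles that of the
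trapdoored matrices of \citet{VZ25} and \citet{BN25}, which look random but can be
applied quickly by a party who knows a secret. Our secret must be usable through
halfspace tests on a noisy input, and the construction is different. It is a
generative model on a hidden tree, a type of model studied by \citet{Mossel16}.

\section{Definitions and Preliminaries}\label{sec:prelim}

Fix a rational $\alpha\in(0,1)$, which may be arbitrarily small. Throughout,
$d=\lceil k^\alpha\rceil$, the instance space is $\cx=\{\pm1\}^d$, and the labels
are $[k]$. The \emph{accuracy} of a predictor is one minus its error. A learner is
\emph{efficient} if, for some constant $C$, it always halts within time $k^C$. It
may be randomized and may draw as many i.i.d.\ examples as its time permits.

\paragraph{MSVM and label trees:} An MSVM predictor has the form
$x\mapsto\argmax_{y}(\langle v_y,x\rangle+b_y)$. A \emph{label tree} is a full
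binary tree with a halfspace at each internal node and a bijection from its
leaves to $[k]$. The halfspaces route an instance to a leaf. The \emph{testing
time} of the tree is the largest total number of nonzero weights on a
root-to-leaf path. By \citet[Theorem 3.5]{DSS12}, on every distribution the
approximation error of MSVM is at most that of the class of all label trees.

\paragraph{Two families of easy distributions:} Consider the distributions over
$\cx\times[k]$ whose label is uniform and on which some MSVM predictor has zero
error. We single out two subfamilies.
\begin{itemize}
\item $\fex_k$ contains those on which a label tree with testing time at most
$k^{1/\ln\ln k}$ has zero error.
\item $\flog_k$ contains those on which a label tree with testing time at most
$(\ln k)^{1+\alpha}$ has error at most $1/\ln k$.
\end{itemize}
Both families are learnable in polynomial time by MSVM.

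\paragraph{Search trees:} A \emph{search tree} is a rooted binary tree. Each
internal node holds a Boolean circuit that maps $x\in\cx$ to a subset of the two
children. Each leaf holds a list of labels. On input $x$ we visit the root and,
recursively, every child selected by a visited node. The \emph{shortlist}
$\Gamma(x)$ is the union of the lists at the visited leaves. The \emph{recall} of
the tree is $\Pr[y\in\Gamma(x)]$. It bounds the accuracy of every rule, however
expensive, that picks its prediction from the shortlist.

The \emph{size} of an internal node is the length of its circuit in a fixed
prefix-free binary encoding. The size of a leaf is one plus the length of its
list. A \emph{branch} of $x$ is a maximal path of visited nodes descending from
the root, and its size is the total size of its nodes. The \emph{cost} of the tree
is the maximum, over $x$, of the sum of the sizes of the branches of $x$.

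A decision tree over halfspaces of depth $h$ has cost $h\cdot\mathrm{poly}(d)$.
Forests, hash tables with polynomially many buckets, and searches that enter every
child whose score exceeds a fixed threshold are also search trees. When several
branches are followed, the cost is at most the number of visited nodes times the
largest size of a path.

\paragraph{Noisy centers:} Let $B\in\{\pm1\}^{k\times d}$ have rows
$\beta_1,\ldots,\beta_k$, and let $\rho\in(0,1)$ be rational. To draw
$(x,y)\sim\cd_{B,\rho}$, choose $y$ uniformly and flip each coordinate of
$\beta_y$ independently with probability $(1-\rho)/2$. The \emph{nearest center
rule} is the MSVM predictor $x\mapsto\argmax_y\langle\beta_y,x\rangle$.

\paragraph{Juntas:} A $w$-junta is a function $f:\{0,1\}^n\to\{0,1\}$ that depends
on at most $w$ variables. To learn it is to identify it, with probability $2/3$,
from examples $(z,f(z))$ with $z$ uniform.

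\begin{assumption}\label{ass:junta}
There is no constant $C$ such that, for every fixed $w$, some randomized
algorithm learns $w$-juntas in time $O_w(n^C)$.
\end{assumption}

This is a long-standing conjecture in learning theory \citep{BFKL93,MOS04}. The
algorithms of \citet{MOS04} and \citet{Valiant15} take time about $n^{0.7w}$ and
$n^{0.6w}$. The assumption asks only that the optimal exponent be unbounded.

\section{Main Results}\label{sec:main}

Sections~\ref{sec:search} and~\ref{sec:general} state the results on learning. In
both, $\cf_k$ may be either $\fex_k$ or $\flog_k$. Section~\ref{sec:centers}
states the two facts about noisy centers from which they follow.

\subsection{Search trees}\label{sec:search}

Let $t=t(k)$ and $h=h(k)$ be positive integers computable in time polynomial in
$k$.

\begin{theorem}\label{thm:main}
Suppose that Assumption~\ref{ass:junta} holds, and let $\epsilon>0$. Let $A$ be an
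efficient learner that always outputs a search tree of cost at most $t$. Then for
infinitely many $k$ there is a distribution in $\cf_k$ on which, with probability
greater than $1/2$, the output of $A$ has recall less than $t/k^{1-\epsilon}$.
\end{theorem}

\begin{corollary}\label{cor:depth}
Suppose that Assumption~\ref{ass:junta} holds. For every $\epsilon>0$ and every
sufficiently small $\alpha$, no efficient learner that outputs decision trees
over halfspaces of depth at most $h$ achieves accuracy $h/k^{1-\epsilon}$, with
probability $1/2$, on all of $\cf_k$ for all large $k$. This holds even if a label
may appear at any number of leaves.
\end{corollary}

For comparison, training MSVM on $j$ of the labels and ignoring the others gives
accuracy about $j/k$ with $dj$ arithmetic operations per prediction. Up to a
factor $k^{\epsilon+O(\alpha)}$, the existence of a perfect shallow tree does not
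let an efficient learner of search trees improve on this. The difficulty lies in
the assignment of labels. If unused labels are allowed, the shape of the target
tree can be given to the learner (Note~\ref{note:shape}).

\subsection{Arbitrary predictors}\label{sec:general}

Now let the learner output any program together with any data, and measure
testing time on a random access machine.

\begin{theorem}\label{thm:general}
Suppose that Assumption~\ref{ass:junta} holds. Let $A$ be a learner that runs in
time $k^C$ and outputs predictors with testing time at most $t(k)\le k^C$. Suppose
that its expected accuracy is at least $p(k)$ on every distribution in $\cf_k$.
Then for every fixed $\rho$ and infinitely many $k$, the expected accuracy of $A$
on $\cd_{B,\rho}$, for a uniformly random $B$, is at least $p(k)-3/k$.
\end{theorem}

Recovering $y$ from $x$ for a uniform $B$ is the standard random instance of
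approximate nearest neighbor search, with approximation factor about $1/(1-\rho)$.
Given $B$, we can generate examples and run $A$. This produces a data structure
with query time $t(k)$ and preprocessing time $k^{C+O(1)}$, with the same $C$ for
every $\rho>0$.

For hashing-based structures with a fixed space exponent, the query exponent tends
to $1$ as $\rho\to0$ \citep{ALRW17}. For worst-case points and polynomial
preprocessing, the same holds for all structures under the strong exponential
time hypothesis \citep{Rubinstein18}. For random points and unrestricted
structures no such bound is known. We do not conjecture the exact exponent there,
since algebraic methods beat hashing on batches of queries \citep{Valiant15}. We
know of no structure that achieves query time $k^{o(1)}$ for every $\rho$ with one
preprocessing exponent, and a learner that matched the testing time of the target
tree would provide one.

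\subsection{Random and planted centers}\label{sec:centers}

The first fact is unconditional. It bounds the approximation error of all cheap
search trees at once, including trees chosen after seeing the centers.

\begin{theorem}\label{thm:random}
Fix $\rho$. With probability $1-o(1)$ over a uniform $B$, every search tree with
at most $N$ nodes and cost at most $t$ has recall at most
\[
4\,(k^3N)^{\rho}\cdot\frac{t\ln k}{k}
\]
on $\cd_{B,\rho}$, simultaneously for all $N,t\ge1$.
\end{theorem}

The second fact is our main technical result. It says that centers for which this
bound fails badly can look uniformly random. The \emph{advantage} of a test is the
absolute difference between its acceptance probabilities on two distributions.

\begin{theorem}\label{thm:planted}
Suppose that Assumption~\ref{ass:junta} holds. Fix $C\ge1$ and $\rho$. Let
$\eta=k^{-a}$ or $\eta=(\ln k)^{-a}$ for a fixed integer $a\ge1$, and put
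$L=\ln((\ln k)/\eta)$. There are a constant $c>0$ and distributions $\cp_k$ over
$\{\pm1\}^{k\times d}$, samplable in expected polynomial time, with the following
properties.
\begin{enumerate}
\item For large $k$, with probability at least $1-1/k$ over $B\sim\cp_k$, there is
a label tree with testing time at most $\exp(L^{1-c})\ln k$ whose error under
$\cd_{B,\rho}$, conditioned on any label, is at most $\eta$. On the same event,
the nearest center rule has error $e^{-\Omega(d)}$ conditioned on any label.
\item Every randomized test that runs in time $O(k^C)$ distinguishes $\cp_k$ from
the uniform distribution with advantage less than $1/k$, for infinitely many $k$.
\end{enumerate}
\end{theorem}

\section{Proof Techniques}

We outline the argument here and give complete proofs in the appendix. A learner
of fast predictors must succeed on planted centers. It cannot tell these from
random centers, so it succeeds on random centers too. For search trees this
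contradicts Theorem~\ref{thm:random}.

To plant one split, we want a hidden set of about $W$ coordinates on which a
fraction $\pi$ of the centers equal the all-ones vector and all other centers are
far from it. The sum over this set then separates the two groups of classes with
error $e^{-\Omega(W)}$, and $O((\ln k)/\pi)$ such splits separate all classes. The
error is invisible to the learner when $W$ is a large multiple of $\ln k$. The
tree is shallow only if $\pi=e^{-o(W)}$, which is far above the value $2^{-W}$ for
uniform bits.

A hard junta provides something much weaker: it hides one constraint on $w$
variables. The key observation is that the variables can be replaced by whole
blocks of coordinates. We can couple $w$ blocks, each of which is all-ones with
probability $\pi$, so that they are all-ones together with probability at least
$\pi^{w-\gamma}$, for a constant $\gamma>0$. The result is again a block, so the
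step can be repeated. After $r$ rounds the length is $W=w^r$, while
$\log_2(1/\pi)\le(w-\gamma)^r=W^{1-\Omega(1)}$. One more coupling, of a different
kind, removes the vectors that are close to all-ones without being equal to it.

At every level we also include many uncoupled blocks, which serve as the irrelevant
variables of the junta. A hybrid argument then undoes the couplings from the top
down. Each step involves a single unknown junta, since the reduction generates the
inside of the blocks by itself.

\section{Implications}

\citet{DSS12} suggest using trees when there is prior knowledge about how to group
the labels. Our results show that, in the worst case, data and polynomial
computation cannot replace this knowledge. A guarantee for a tree-growing algorithm
needs a hypothesis beyond the existence of a perfect tree. Stronger node
classifiers, larger trees, ensembles and shortlists do not remove this need.

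The reductions know the centers, so the lower bounds persist if the learner is
given them. Thus an accurate flat classifier cannot in general be compiled
efficiently into a fast search tree, even when an accurate fast tree exists.
Theorem~\ref{thm:planted} also shows that no efficiently checkable property of most
point sets can certify that nearest neighbor search in them is slow.

The results have three limits. First, Theorem~\ref{thm:main} does not cover
predictors whose branches interact, such as beam search, or walks on a neighbor
graph. For these we have only the reduction of Theorem~\ref{thm:general}. Second,
our binary splits are unbalanced, so the case of a complete binary target tree
remains open. Third, we obtain zero error with testing time $k^{o(1)}$ and
vanishing error with nearly logarithmic testing time, but not zero error with
polylogarithmic testing time.

\begin{thebibliography}{99}\small

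\bibitem[Andoni and Razenshteyn(2016)]{AR16}
A.~Andoni and I.~Razenshteyn. Tight lower bounds for data-dependent
locality-sensitive hashing. In \emph{SoCG}, 2016.

\bibitem[Andoni et~al.(2017)]{ALRW17}
A.~Andoni, T.~Laarhoven, I.~Razenshteyn, and E.~Waingarten. Optimal hashing-based
time-space trade-offs for approximate near neighbors. In \emph{SODA}, 2017.

\bibitem[Bengio et~al.(2010)]{BWG10}
S.~Bengio, J.~Weston, and D.~Grangier. Label embedding trees for large multi-class
tasks. In \emph{NIPS}, 2010.

\bibitem[Berthet and Rigollet(2013)]{BR13}
Q.~Berthet and P.~Rigollet. Complexity theoretic lower bounds for sparse principal
component detection. In \emph{COLT}, 2013.

\bibitem[Blum et~al.(1993)]{BFKL93}
A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard
learning problems. In \emph{CRYPTO}, 1993.

\bibitem[Braverman and Newman(2025)]{BN25}
M.~Braverman and S.~Newman. Practical secure delegated linear algebra with
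trapdoored matrices. Preprint, 2025.

\bibitem[Busa-Fekete et~al.(2019)]{BDG19}
R.~Busa-Fekete, K.~Dembczy\'nski, A.~Golovnev, K.~Jasinska, M.~Kuznetsov,
M.~Sviridenko, and C.~Xu. On the computational complexity of the probabilistic
label tree algorithms. arXiv:1906.00294, 2019.

\bibitem[Choromanska and Langford(2015)]{CL15}
A.~Choromanska and J.~Langford. Logarithmic time online multiclass prediction. In
\emph{NIPS}, 2015.

\bibitem[Daniely et~al.(2012)]{DSS12}
A.~Daniely, S.~Sabato, and S.~Shalev-Shwartz. Multiclass learning approaches: A
theoretical comparison with implications. arXiv:1205.6432, 2012.

\bibitem[Daniely et~al.(2014)]{DLS14}
A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. From average case complexity to
improper learning complexity. In \emph{STOC}, 2014.

\bibitem[Daum\'e et~al.(2017)]{DKLM17}
H.~Daum\'e III, N.~Karampatziakis, J.~Langford, and P.~Mineiro. Logarithmic time
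one-against-some. In \emph{ICML}, 2017.

\bibitem[Garg et~al.(2022)]{GJMMW22}
S.~Garg, S.~Jha, S.~Mahloujifar, M.~Mahmoody, and M.~Wang. Overparameterization
from computational constraints. In \emph{NeurIPS}, 2022.

\bibitem[Jernite et~al.(2017)]{JCS17}
Y.~Jernite, A.~Choromanska, and D.~Sontag. Simultaneous learning of trees and
representations for extreme classification and density estimation. In
\emph{ICML}, 2017.

\bibitem[Khanna et~al.(2026)]{KPW26}
S.~Khanna, A.~Padaki, and E.~Waingarten. Learning partition trees for nearest
neighbor search. arXiv:2607.09909, 2026.

\bibitem[Mossel(2016)]{Mossel16}
E.~Mossel. Deep learning and hierarchal generative models. arXiv:1612.09057, 2016.

\bibitem[Mossel et~al.(2004)]{MOS04}
E.~Mossel, R.~O'Donnell, and R.~Servedio. Learning functions of $k$ relevant
variables. \emph{Journal of Computer and System Sciences}, 69(3), 2004.

\bibitem[Motwani et~al.(2007)]{MNP07}
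R.~Motwani, A.~Naor, and R.~Panigrahy. Lower bounds on locality sensitive hashing.
\emph{SIAM Journal on Discrete Mathematics}, 21(4), 2007.

\bibitem[Muroga et~al.(1961)]{MTT61}
S.~Muroga, I.~Toda, and S.~Takasu. Theory of majority decision elements.
\emph{Journal of the Franklin Institute}, 271(5), 1961.

\bibitem[O'Donnell(2014)]{ODonnell14}
R.~O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press,
2014.

\bibitem[Panigrahy et~al.(2010)]{PTW10}
R.~Panigrahy, K.~Talwar, and U.~Wieder. Lower bounds on near neighbor search via
metric expansion. In \emph{FOCS}, 2010.

\bibitem[Rubinstein(2018)]{Rubinstein18}
A.~Rubinstein. Hardness of approximate nearest neighbor search. In \emph{STOC},
2018.

\bibitem[Vaikuntanathan and Zamir(2025)]{VZ25}
V.~Vaikuntanathan and O.~Zamir. Improving algorithmic efficiency using
cryptography. Preprint, 2025.

\bibitem[Valiant(2015)]{Valiant15}
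G.~Valiant. Finding correlations in subquadratic time, with applications to
learning parities and the closest pair problem. \emph{Journal of the ACM}, 62(2),
2015.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Notation and Definitions}

We write $\ones$ for the all-ones vector and $e_i$ for the $i$th unit vector. For a
distribution $P$ over $\{\pm1\}^W$, let $\pi(P)$ be the probability of $\ones$.
Call $P$ \emph{pairwise uniform} if its coordinates are uniform and pairwise
independent.

A function $g:\{0,1\}^w\to\{0,1\}$ is \emph{admissible} if it depends on all of its
$w\ge3$ variables and, for uniform $z$, the value $g(z)$ is independent of every
pair $(z_i,z_j)$. Let $U_b$ be the uniform distribution on $g^{-1}(b)$. For
admissible $g$, any two coordinates are uniform and independent under both $U_0$
and $U_1$. Until the proof of Theorem~\ref{thm:planted} we fix an admissible $g$.
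Implicit constants may depend on $g,\rho,\alpha$ and $a$ unless we say otherwise.

\begin{definition}
A \emph{channel for $P$} is a randomized map $\Phi:\{0,1\}^\ell\to\{\pm1\}^W$ whose
output has law $P$ when its input is uniform. Let $\Phi_1,\ldots,\Phi_w$ be
channels for $P$ and let $b\in\{0,1\}^\ell$. Draw an $\ell\times w$ matrix $Z$ with
independent rows, the $i$th from $U_{b_i}$, and denote its columns by
$Z^1,\ldots,Z^w$. The law of
\[
(\Phi_1(Z^1),\ldots,\Phi_w(Z^w))\in\{\pm1\}^{wW},
\]
where the channels use independent coins, is a \emph{coupling of $P$}.
\end{definition}

Any two columns of $Z$ are uniform and independent. Hence any two of the $w$ blocks
of a coupling are independent, each with law $P$. In particular, a coupling of a
pairwise uniform distribution is pairwise uniform.

\subsection{Two couplings}

Let $\theta=\Pr_z[g(z)=g(\ones)]$ and $\gamma=\frac12\log_2(1/\theta)$. Since $g$
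is not constant, $0<\gamma\le w/2$. The first coupling makes $\ones$ more likely
than it is under independence.

\begin{lemma}\label{lem:boost}
If $0<\pi(P)\le1/2$, then $P$ has a coupling $P'$ with
$\pi(P')\ge\pi(P)^{w-\gamma}$.
\end{lemma}
\begin{proof}
Write $\pi=\pi(P)$ and $\ell=\lfloor\log_2(1/\pi)\rfloor\ge\frac12\log_2(1/\pi)$.
All $w$ channels are the same. If the input is $\ones$, the channel outputs $\ones$
with probability $2^\ell\pi\le1$. In every other case it outputs a sample from $P$
conditioned on being different from $\ones$. This is a channel for $P$.

Take $b_i=g(\ones)$ for all $i$. Each row of $Z$ equals $\ones$ with probability
$2^{-w}/\theta$. Therefore
\[
\pi(P')=(2^{-w}/\theta)^\ell\,(2^\ell\pi)^w=\pi^w\,2^{2\gamma\ell}\ge\pi^{w-\gamma}.
\qedhere
\]
\end{proof}

The second coupling isolates $\ones$ from the rest of the support.

\begin{lemma}\label{lem:gap}
Let $P$ be pairwise uniform on $\{\pm1\}^W$, where $W\ge2^{w+2}$. Then $P$ has a
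coupling $Q$ such that $\pi(Q)\ge\pi(P)^w$ and every vector other than $\ones$ in
the support of $Q$ has coordinate sum at most $wW-W/2$.
\end{lemma}
\begin{proof}
Call a vector in $\{\pm1\}^W$ \emph{full} if it equals $\ones$, \emph{low} if its
sum is at most $W/2$, and \emph{high} otherwise. Let $\pi$ and $\sigma$ be the
probabilities of full and of high under $P$. By Chebyshev's inequality,
$\pi+\sigma\le4/W\le2^{-w}$.

Since $g$ depends on every variable, there is a $w\times w$ Boolean matrix $E$
whose $i$th row $E_i$ satisfies $g(E_i)\ne g(E_i\oplus e_i)$. Let $E^j$ be its
$j$th column. Take $\ell=w$ and $b_i=g(E_i)$, and define $\Phi_j$ as follows.
\begin{itemize}
\item On input $E^j$, with probability $2^w\pi$, output the full vector.
\item On input $E^j\oplus e_j$, with probability $2^w\sigma$, output a sample from
$P$ conditioned on being high.
\item In every other case, output a sample from $P$ conditioned on being low.
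\end{itemize}
On a uniform input the three types have probabilities $\pi$, $\sigma$ and
$1-\pi-\sigma$. So $\Phi_j$ is a channel for $P$.

Suppose that no block of the output is low. Then $Z$ agrees with $E$ off the
diagonal. If block $j$ were high, the $j$th row of $Z$ would be $E_j\oplus e_j$,
which is outside the support of $U_{b_j}$. Thus either all blocks are full or some
block is low. This gives the bound on the sum. Finally,
$\pi(Q)=\Pr[Z=E]\,(2^w\pi)^w\ge2^{-w^2}(2^w\pi)^w=\pi^w$.
\end{proof}

\subsection{The planted tree}\label{app:tree}

Let $\eta$ and $L$ be as in Theorem~\ref{thm:planted}, so that $L\to\infty$ and
$L=O(\ln k)$. Assume that $k$ is large. Let $W=w^r$ be the least power of $w$ that
is at least $64wL/\rho^2$. Then $W=O(L)$ and $W\ge2^{w+2}$.

Let $P_0$ be uniform on $\{\pm1\}$. Obtain $P_1,\ldots,P_r$ by applying
Lemma~\ref{lem:boost} repeatedly. All of these are pairwise uniform, so
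$\pi(P_i)\le1/2$ at each step. Obtain $P_{r+1}$ from $P_r$ by Lemma~\ref{lem:gap}.
A sample from $P_i$ is called a \emph{block of level $i$}. Put
$c_0=1-\log_w(w-\gamma)\in(0,1)$. From now on let $\pi=\pi(P_{r+1})\le1/2$ and
$m=\lceil3(\ln k)/\pi\rceil$. The two lemmas give
\begin{equation}\label{eq:pi}
\log_2(1/\pi)\le w(w-\gamma)^r=wW^{1-c_0},\qquad
m\le\exp\bigl(O(L^{1-c_0})\bigr)\ln k=k^{o(1)}.
\end{equation}

A \emph{profile} is a sequence of nonnegative integers $(m_0,\ldots,m_{r+1})$ with
$\sum_im_iw^i=d$. It defines a random $k\times d$ matrix. Each row is,
independently, a concatenation of independent blocks, $m_i$ of them of level $i$.
Then one uniformly random permutation is applied to the columns.

Let $n=\lfloor\sqrt d\rfloor$. Define $\cp_k^g$ by the profile with $m_{r+1}=m$ and
$m_1=\cdots=m_r=n$. The blocks of positive level occupy at most $mwW+2nW=o(d)$
columns, so $m_0\ge d/2\ge n$.

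\begin{lemma}\label{lem:sample}
After a computation of length $k^{o(1)}$, each $P_i$ can be sampled, and each
channel above can be run on any input, in expected time $k^{o(1)}$.
\end{lemma}
\begin{proof}
The channels need the numbers $\pi(P_i)$ and $\sigma$. These are determined by the
laws of the coordinate sums under $P_0,\ldots,P_r$. The law for $P_{i+1}$ is
computed from the law for $P_i$ by enumerating the $2^{w\ell}$ matrices $Z$ and
convolving. Here $\ell\le W^{1-c_0}=o(\ln k)$. The bit length of a common
denominator grows from $s$ to at most $2ws+w\ell$ in one level, so it stays
$W^{O(1)}$.

Conditional samples are drawn by rejection. A channel from Lemma~\ref{lem:boost}
uses at most two samples of the previous level in expectation. A channel from
Lemma~\ref{lem:gap} uses at most $2+2^w$, because a high sample costs $1/\sigma$
draws and is requested with probability at most $2^w\sigma$. The total expected
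time is $(2w)^rW^{O(1)}=W^{O(1)}$.
\end{proof}

\begin{lemma}\label{lem:tree}
The distribution $\cp_k^g$ satisfies part 1 of Theorem~\ref{thm:planted} with
$c=c_0/2$.
\end{lemma}
\begin{proof}
Let $S_1,\ldots,S_m$ be the sets of columns occupied by the blocks of level $r+1$.
The \emph{signature} of $y$ is the vector in $\{0,1\}^m$ whose $i$th bit indicates
whether $\beta_y$ is all-ones on $S_i$. The $km$ signature bits are independent,
each with mean $\pi$. Two given labels have the same signature with probability
$(1-2\pi(1-\pi))^m\le(1-\pi)^m\le k^{-3}$. So with probability at least $1-1/(2k)$
all signatures are distinct. Assume that they are.

Define the halfspaces
\[
h_i(x)=\sign\Bigl(\sum_{j\in S_i}x_j-\rho\,(wW-W/4)\Bigr).
\]
Given $y$, the sum over $S_i$ has mean $\rho wW$ if the $i$th signature bit is $1$.
Otherwise its mean is at most $\rho(wW-W/2)$, by Lemma~\ref{lem:gap}. By
Hoeffding's inequality, $h_i$ misreports this bit with probability at most
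\[
\exp\Bigl(-\frac{(\rho W/4)^2}{2wW}\Bigr)=\exp\Bigl(-\frac{\rho^2W}{32w}\Bigr)
\le e^{-2L}.
\]

Build a tree as follows. Split the current set of labels according to the first
signature bit $i$ that is not constant on it, place $h_i$ at the node, and recurse
until the sets are singletons. This is a label tree of depth at most $m$. By
\eqref{eq:pi}, its testing time is at most $mwW\le\exp(L^{1-c})\ln k$. Its error
given any label is at most $me^{-2L}\le e^{-L}\ln k=\eta$.

At least $d/2$ columns are uniform and independent. Hence, with probability
$1-e^{-\Omega(d)}$, every two rows differ in at least $d/5$ coordinates. On this
event Hoeffding's inequality bounds the error of the nearest center rule, given any
label, by $ke^{-\rho^2d/10}=e^{-\Omega(d)}$.
\end{proof}

\subsection{Indistinguishability}\label{app:hybrid}

\begin{lemma}\label{lem:find}
Suppose that a test $\ct$ runs in time $O(k^C)$ and, for all large $k$,
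distinguishes $\cp_k^g$ from uniform with advantage at least $1/k$. Fix $w'\ge w$.
There is an algorithm that receives uniform examples of a nonconstant $w'$-junta
$f$ on $n$ variables and outputs a set of variables. For large $n$, with
probability $1-o(1)$:
\begin{enumerate}
\item every variable in the output is relevant to $f$;
\item if $f(z)=g(z_{j_1},\ldots,z_{j_w})$ for distinct $j_1,\ldots,j_w$, the output
is nonempty.
\end{enumerate}
Its expected time is $O_{w'}(n^{C'})$, where $C'$ depends only on $C$ and $\alpha$.
\end{lemma}
\begin{proof}
Choose $k=O(n^{2/\alpha})$ with $\lfloor\sqrt d\rfloor=n$. This is possible because
$\lceil k^\alpha\rceil$ takes every positive integer value.

Start from the profile of $\cp_k^g$. As long as a block of positive level remains,
replace one block of the highest level present, say $i+1$, by $w$ blocks of level
$i$. Each step increases the number of blocks, so there are at most $d$ steps. The
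last profile defines the uniform distribution. Hence at some step the acceptance
probability of $\ct$ changes by at least $1/(kd)$. Also, after any step from level
$i+1$ to level $i$, there are at least $n$ blocks of level $i$.

Fix a step, from level $i+1$ to level $i$. Let $\Phi_1,\ldots,\Phi_w$ and
$b\in\{0,1\}^\ell$ define $P_{i+1}$ as a coupling of $P_i$. Fix also a map
$\tau:[n]\to[w]$. For $0\le j\le n$ define a random matrix $H_j$ by generating its
rows independently, as follows.
\begin{enumerate}
\item For each $s\in[\ell]$, draw examples until one has label $b_s$, and call its
instance $z^{s}$. This takes at most $2^{w'}$ draws in expectation.
\item Overwrite the first $j$ variables of every $z^s$ with fresh uniform bits.
\item For each variable $v\in[n]$, form the block
$\Phi_{\tau(v)}(z^1_v,\ldots,z^\ell_v)$.
\item Regard these as $n$ of the level-$i$ blocks of the profile after the step.
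Sample the other blocks of that profile independently.
\end{enumerate}
Finally, apply one uniformly random permutation to the columns.

We make three observations. First, $H_n$ has the law given by the profile after the
step, because all inputs to the channels are uniform and independent.

Second, if variable $j$ is irrelevant to $f$, then $H_{j-1}$ and $H_j$ have the
same law. Indeed, conditioned on the label of an example, this variable is already
uniform and independent of the others.

Third, suppose that $f(z)=g(z_{j_1},\ldots,z_{j_w})$ and $\tau(j_u)=u$ for all
$u\in[w]$. In $H_0$, the inputs to the channels of $j_1,\ldots,j_w$ are distributed
as the columns of the matrix $Z$ in the definition of a coupling. These $w$ blocks
therefore form one block of level $i+1$. The other $n-w$ blocks are independent of
it and of each other, with law $P_i$. The random permutation erases the order in
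which the blocks were written. So $H_0$ has the law given by the profile before the
step.

Put $\delta=1/(kdn)$. The algorithm draws $\lceil w^w\ln n\rceil$ uniform maps
$\tau$. For each map, each step and each $j$, it estimates the probability that
$\ct$ accepts $H_j$. Using $O(\delta^{-2}\ln k)$ samples per estimate, all estimates
are within $\delta/8$ with probability $1-o(1)$. It outputs every $j$ for which,
for some map and step, the estimates for $H_{j-1}$ and $H_j$ differ by at least
$\delta/2$.

The second observation gives part 1. In the setting of part 2, with probability at
least $1-1/n$ one of the maps satisfies $\tau(j_u)=u$ for all $u$. For this map and
some step, the acceptance probabilities of $H_0$ and $H_n$ differ by at least
$1/(kd)$. Then some consecutive pair differs by at least $\delta$, and the output
is nonempty.

By Lemma~\ref{lem:sample}, one matrix is generated in expected time $k^{2+o(1)}$.
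Since $n\le d\le k$, at most $k^{8+o(1)}$ matrices are generated. The total
expected time is $O_{w'}(k^{C+11})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:planted}]
By Lemmas~\ref{lem:sample} and~\ref{lem:tree}, it suffices to show that part 2
holds for $\cp^g_k$ for some admissible $g$. Suppose that it fails for all of them.
Then Lemma~\ref{lem:find} applies to every admissible $g$, with one exponent $C'$.

Fix $w'$. We first find a relevant variable of any nonconstant $w'$-junta $f$. If
$f$ has a nonzero Fourier coefficient of degree one or two, that coefficient has
magnitude at least $2^{-w'}$ and involves only relevant variables. We find it by
sampling in time $O_{w'}(n^3)$. Otherwise $f$, viewed as a function of its relevant
variables, is admissible. We then run Lemma~\ref{lem:find} for each of the finitely
many admissible functions of at most $w'$ variables. With probability $1-o(1)$, the
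union of the outputs is a nonempty set of relevant variables.

This suffices for learning, as observed by \citet{MOS04}. Let $J$ be the set of
relevant variables found so far. By sampling, look for an assignment to $J$ under
which $f$ is not constant. If there is one, filter the examples accordingly,
rerandomize the variables in $J$, and find a relevant variable of the restricted
function. If there is none, $f$ depends only on $J$ and its table can be read from
the examples. There are at most $w'+1$ rounds.

Stopping after ten times the expected running time gives a learner for $w'$-juntas
that runs in time $O_{w'}(n^{\max\{C',3\}})$. As $w'$ was arbitrary, this
contradicts Assumption~\ref{ass:junta}.
\end{proof}

\subsection{Random centers}

Let $\nu$ be the uniform measure on $\cx$. Let $\mathrm T_\rho f(\beta)$ be the
expectation of $f(x)$ when $x$ is obtained from $\beta$ by flipping each coordinate
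with probability $(1-\rho)/2$. We use the hypercontractive inequality
\citep[see][]{ODonnell14}: if $1<p\le q$ and $\rho^2\le(p-1)/(q-1)$, then
$\|\mathrm T_\rho f\|_q\le\|f\|_p$, where norms are taken with respect to $\nu$.

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Say that $R\subseteq\cx$ \emph{favors} the label $y$ if
\[
\Pr[x\in R\mid y]=\mathrm T_\rho1_R(\beta_y)>k^{2\rho}\,\nu(R)^{1/(1+\rho)}.
\]
Neither $\emptyset$ nor $\cx$ favors any label. Apply hypercontractivity with
$p=1+\rho$ and $q=1+1/\rho$, and then Markov's inequality. A fixed set favors each
label with probability at most $k^{-2\rho q}\le k^{-2}$, independently over the
labels.

We first show that a short path favors few labels. A \emph{route} is a nonempty
sequence of node circuits, with a choice of left or right after each circuit except
the last. For each position and each side, it defines the set of instances that
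follow the route to that position and are sent to that side. The route favors $y$
if one of these sets does.

A route whose circuits have total size at most $s$ defines at most $2s$ sets. It is
described by at most $2s$ bits, so there are at most $2\cdot4^s$ such routes. For
$s\le k$, a given one favors $s$ or more labels with probability at most
$\binom ks(2s/k^2)^s\le2^s/s!$. Since $\sum_{s\ge\ln k}2\cdot8^s/s!=o(1)$, the
following holds with probability $1-o(1)$:
\begin{equation}\label{eq:route}
\text{every route of size $s$ favors at most }
\max\{s,\lceil\ln k\rceil\}\le3s\ln k\text{ labels.}
\end{equation}
(For $s>k$ this is trivial.) Fix $B$ satisfying \eqref{eq:route}, and a search tree
with at most $N$ nodes and cost at most $t$.

Let $R_u$ be the set of instances that visit the node $u$. Say that $u$ favors $y$
if $R_u$ does. We attach a set of labels $Y_u$ to each node.
\begin{itemize}
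\item If $u$ is a leaf, $Y_u$ contains the labels in its list that it does not
favor.
\item If $u$ is internal, $Y_u$ contains the labels that are favored by a child of
$u$ but by no child of a proper ancestor of $u$.
\end{itemize}
These sets have three properties.

(a) A node $u$ favors no label in $Y_u$. For an internal node this holds because it
is either the root, which favors nothing, or a child of one of its proper
ancestors.

(b) If $y\in\Gamma(x)$, then $x$ visits a node $u$ with $y\in Y_u$. To see this,
take a visited leaf that lists $y$. If it does not favor $y$, we are done.
Otherwise take its highest ancestor that has a child favoring $y$.

(c) For every $x$, we have $\sum_{u:\,x\in R_u}|Y_u|\le3t\ln k$. Indeed, along one
branch the sets $Y_u$ of the internal nodes are disjoint, and their elements are
favored by the route formed by these nodes. A leaf contributes at most its size. By
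\eqref{eq:route}, a branch of size $s$ contributes at most $3s\ln k$. Now sum over
the branches of $x$.

Put $M=kN$. For $\xi\in[0,1]$ we have
$\xi^{1/(1+\rho)}\le\xi^{1-\rho}\le M^\rho(\xi+1/M)$, as is seen by considering
$\xi\ge1/M$ and $\xi<1/M$ separately. Using (b), then (a), then (c),
\begin{align*}
\Pr[y\in\Gamma(x)]
&\le\frac1k\sum_u\sum_{y\in Y_u}\Pr[x\in R_u\mid y]\\
&\le\frac{k^{2\rho}M^\rho}{k}\sum_u|Y_u|\Bigl(\nu(R_u)+\frac1M\Bigr)
\le\frac{(k^3N)^\rho}{k}\,(3t\ln k+1).
\end{align*}
For $k\ge3$ this is at most the claimed bound.
\end{proof}

\subsection{Learning}\label{app:learning}

Let the learner run in time $k^C$, with $C$ an integer. We apply
Theorem~\ref{thm:planted} with $\eta=k^{-C-2}$ for $\fex_k$, and with
$\eta=(\ln k)^{-2}$ for $\flog_k$. Call $B$ \emph{good} if it satisfies the
conclusion of part 1 of that theorem.

\begin{lemma}\label{lem:close}
If $k$ is large and $B$ is good, then $\cd_{B,\rho}$ is within total variation
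distance $k^{-C-2}$ of a distribution in $\cf_k$.
\end{lemma}
\begin{proof}
For $\fex_k$, keep $y$ uniform and condition $x$ on the planted tree predicting
$y$. This changes the distribution by at most $\eta$. The tree now has zero error,
and since $\cx$ is finite, so does some MSVM predictor. As $L=O(\ln k)$, the
testing time of the tree is at most $k^{1/\ln\ln k}$.

For $\flog_k$, condition $x$ on the nearest center rule predicting $y$. This
changes the distribution by $e^{-\Omega(d)}$, so the error of the tree stays below
$1/\ln k$. As $L=3\ln\ln k$, its testing time is at most $(\ln k)^{1+\alpha}$.
\end{proof}

In particular, $k^C+1$ examples from the two distributions can be coupled to
coincide with probability at least $1-1/k$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $\epsilon$ is rational. Suppose that for all large $k$, on every
distribution in $\cf_k$, the recall is at least $\lambda=t/k^{1-\epsilon}$ with
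probability at least $1/2$. Choose $\rho$ with $(C+3)\rho\le\epsilon/2$.

Consider the following test. Given $B$, run $A$ on examples from $\cd_{B,\rho}$.
Estimate the recall of its output from $k^3$ fresh examples, and accept if the
estimate is at least $\lambda/2$. The estimate is within $1/k=o(\lambda)$ of the
recall with probability $1-o(1)$. The test runs in time $O(k^{C_1})$ for some
constant $C_1$. Let $\cp_k$ be given by Theorem~\ref{thm:planted} for the exponent
$C_1$.

If $B\sim\cp_k$, then by Lemma~\ref{lem:close} the test accepts with probability at
least $1/2-o(1)$. Now let $B$ be uniform. The output has at most $k^C$ nodes. By
Theorem~\ref{thm:random}, with probability $1-o(1)$ its recall is at most
$4k^{\epsilon/2}\,t(\ln k)/k=o(\lambda)$. So the test accepts with probability
$o(1)$. Its advantage is thus at least $1/2-o(1)$, which contradicts part 2 of
Theorem~\ref{thm:planted}.
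\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:depth}]
The previous proof needs only that the output can be evaluated in polynomial time
and is equivalent to a search tree of cost at most $t$ with at most $k^C$ nodes.
Every halfspace on $\{\pm1\}^d$ can be written with integer weights of $O(d\log d)$
bits \citep{MTT61}. It therefore has a circuit whose encoding has length
$d^{O(1)}$, with an absolute exponent. For small $\alpha$ and large $k$, a decision
tree over halfspaces of depth $h$ is thus equivalent to a search tree of the same
shape and of cost at most $hk^{\epsilon/2}$. Its recall equals its accuracy. Apply
the argument with $\epsilon/2$ in place of $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Consider the test that runs $A$ on examples from $\cd_{B,\rho}$ and accepts if the
output classifies one fresh example correctly. Its acceptance probability is the
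expected accuracy of $A$, and it runs in polynomial time. Take $\cp_k$ from
Theorem~\ref{thm:planted} for this running time. A matrix $B\sim\cp_k$ is good with
probability at least $1-1/k$, so by Lemma~\ref{lem:close} the test accepts $\cp_k$
with probability at least $p(k)-2/k$. By part 2 of the theorem, for infinitely many
$k$ it accepts a uniform $B$ with probability at least $p(k)-3/k$.
\end{proof}

\begin{note}\label{note:shape}
In the zero-error case the shape of the target can be fixed in advance, at the
price of adding labels of probability zero. Let $K=\lceil3(\ln k)/\pi\rceil$ and
$D=\lceil\ln k/\ln(1/\pi)\rceil$. Plant $DK=k^{o(1)}$ blocks of level $r+1$,
arranged in $D$ groups of $K$. Section~\ref{app:hybrid} is unaffected.

With probability $1-o(1/k)$, every center is all-ones on some block of every group.
The first such block in each group gives the label an address in $[K]^D$. A given
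address has probability at most $\pi^D\le1/k$, so the probability that $K+1$ labels
share an address is at most $k/(K+1)!=o(1/k)$. Each digit of the address is
computed by a decision list of the halfspaces $h_i$. Labels that share an address
are separated by a decision list of the tests $\langle\beta_y,x\rangle\ge0.8\rho d$,
which err with probability $e^{-\Omega(d)}$.

The target is then a complete $K$-ary tree of depth $D+1$, with a decision list at
each node. Any two blocks of a coupling are independent, so
$\pi(P_{i+1})\le\pi(P_i)^2$ and $\log_2(1/\pi)\ge2^r=(\ln k)^{\Omega(1)}$. Hence the
number of leaves is $K^{D+1}\le k\,\pi^{-2}(4\ln k)^{D+1}=k^{1+o(1)}$. This shape
does not depend on $B$, so the tests above can give it to the learner.
\end{note}

\end{document}
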